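# A short proof of a corrected equivalence criterion for CStrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Duarte and Solus that two CStrees define the same model exactly when they have the same minimal contexts and Markov equivalent context graphs. As stated, the theorem is false: the condition is sufficient, but four binary variables show that it is not necessary. It becomes true when one counts only the edges and v-structures that occur at some outcome. We give a short proof of the corrected theorem, using one explicit distribution and exchanges of consecutive variables. It needs no algebraic geometry, no d-separation and no earlier equivalence theorem. We also prove, as originally stated, that a CStree is represented by its context graphs, and we characterize interventional equivalence for arbitrary sets of targeted stages.

## 1. Introduction

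In this paper we determine by elementary means when two CStrees, with or without interventions, define the same statistical model.

### 1.1. CStrees

In a directed acyclic graph (DAG) model each variable has a fixed set of parents. Several model classes let the relevant parents vary with the context. Among them are Bayesian networks with local structure [Boutilier et al., 1996], staged trees [Smith and Anderson, 2008] and labeled DAGs [Pensar et al., 2015]. Duarte and Solus [2022], cited below as [DS], introduced the staged trees known as CStrees. They showed that a CStree model is described by a family of DAGs, one for each *minimal context* [DS, Theorem 3.3]. Their main result [DS, Theorem 3.5 and Corollary 3.6] is the following analogue of the criterion of Verma and Pearl [1990].

> (∗) Two CStrees are statistically equivalent if and only if their minimal contexts coincide and, in each minimal context, their context graphs have the same skeleton and v-structures.

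Statement (∗) cannot be proved at full strength, because its "only if" direction is false. The context graphs of equivalent CStrees can differ in their v-structures (Example 3.1) and in their skeletons (Example 3.2). We prove its remaining assertions unchanged: the condition is sufficient, and equivalent CStrees have the same minimal contexts (Corollary 3.6). Our main result, Theorem 3.5, repairs (∗) for all CStrees while keeping the same minimal contexts. All references to [DS] concern the arXiv version dated January 13, 2022. We have not compared it with the later journal version.

The argument in [DS] uses the prime ideals of staged tree models, the construction of Meek [1995] along d-connecting paths, the global Markov property and the Verma–Pearl theorem. Ours uses none of these. Necessity comes from perturbing a single stage of the uniform distribution (Lemma 3.3). Sufficiency comes from sorting one causal ordering into the other (Lemma 3.4).

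Apart from [DS], the closest work is that of Pensar et al. [2015]. They characterize equivalence of labeled DAGs by Markov equivalence of the graphs attached to full outcomes, and observe that equivalent labeled DAGs need not have Markov equivalent underlying DAGs. Condition (2) of Theorem 3.5 is their criterion, which we prove afresh for CStrees, and Example 3.1 rests on the phenomenon they observed. Our sorting step adapts the covered edge reversals of Chickering [1995]; related swaps appear in Bouckaert [1992] and Görgen and Smith [2018]. Deleting edges that have no effect in a context goes back to Boutilier et al. [1996]. Making most conditional distributions uniform is a familiar device from completeness proofs for d-separation.

### 1.2. Interventional CStrees

The interventional criterion [DS, Theorem 4.6] reduces to (∗) when the only target is empty, so it also needs correction. Section 4 gives a replacement in the style of Yang et al. [2018], which does not require the targets to be complete in the sense of [DS].

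Section 2 fixes notation, and Section 3 treats the observational case. All proofs are in Appendix A.

## 2. Preliminaries

Let $X_1,\dots,X_p$ have finite state spaces $\mathcal R_1,\dots,\mathcal R_p$, each with at least two elements. Write $\mathcal R_A=\prod_{i\in A}\mathcal R_i$ and $\mathcal R=\mathcal R_{[p]}$. All distributions are strictly positive. We omit braces around singletons. A *context* is an element $x_C\in\mathcal R_C$, where $C\subseteq[p]$ may be empty. An outcome $y\in\mathcal R$ *extends* it if $y_C=x_C$.

### 2.1. DAG models

The *skeleton* of a DAG is its underlying undirected graph. A *v-structure* is a pair of edges $i\to k\leftarrow j$ with $i$ and $j$ nonadjacent. We write $G\sim G'$ if $G$ and $G'$ have the same skeleton and v-structures.

An edge $v\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{pa}(v)\cup v$. Such an edge lies in no v-structure, either before or after it is reversed. Reversing it therefore preserves the skeleton and v-structures.

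The following classical result is used only in Theorem 3.2, on which nothing else in the paper depends.

**Theorem 2.1** ([Lauritzen, 1996, Section 3.2.2]). *A distribution $f$ equals $\prod_k f(X_k\mid X_{\mathrm{pa}_G(k)})$ if and only if $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ d-separates $A$ and $B$ in the DAG $G$.*

### 2.2. Context-specific independence

For disjoint $A,B,S,C\subseteq[p]$, the relation $\langle A,B\mid S,x_C\rangle$ says that $X_A$ and $X_B$ are independent given $X_S$ and the event $X_C=x_C$. We omit $S$ or $x_C$ when it is empty. Relations with $A$ or $B$ empty are *trivial* and are always assumed. The axioms of [DS] are symmetry in $A$ and $B$, the two reversible rules

$$\langle A,B\cup D\mid S,x_C\rangle\iff\langle A,B\mid S\cup D,x_C\rangle\ \text{ and }\ \langle A,D\mid S,x_C\rangle,\tag{G}$$

$$\langle A,B\mid S\cup U,x_C\rangle\iff\langle A,B\mid S,x_Cx_U\rangle\ \text{ for all }x_U\in\mathcal R_U,\tag{S}$$

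and intersection, which derives $\langle A,B\cup D\mid S,x_C\rangle$ from $\langle A,B\mid S\cup D,x_C\rangle$ and $\langle A,D\mid S\cup B,x_C\rangle$. Rule (G) combines weak union, decomposition and contraction. Rule (S) combines specialization and absorption. All these rules are valid for positive distributions.

## 3. CStrees

### 3.1. Definitions

A *cylinder* in $\mathcal R_P$ is a set $\{z\in\mathcal R_P:z_C=x_C\}$ with $C\subseteq P$. We say that it *fixes* $C$.

**Definition 3.1** ([DS]). A *CStree* $\mathcal T$ consists of a linear ordering $\prec$ of $[p]$ and, for each $k$, a partition of $\mathcal R_{P_k}$ into cylinders, where $P_k=\{j:j\prec k\}$. These cylinders are the *stages* of $k$. The model $\mathcal M(\mathcal T)$ consists of the distributions $f$ for which $z\mapsto f(X_k\mid z)$ is constant on each stage of each $k$. Two CStrees are *statistically equivalent* if their models are equal.

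The constraint imposed by the stage $\{z:z_C=x_C\}$ of $k$ is the *stage relation* $\langle k,P_k\setminus C\mid x_C\rangle$. Let $\mathcal J(\mathcal T)$ be the closure of the stage relations under the axioms. Since the axioms are valid,

$$\mathcal M(\mathcal T)=\{f: f\text{ satisfies every relation in }\mathcal J(\mathcal T)\}.\tag{M}$$

**Definition 3.2** ([DS]). A context $c=x_C$ is *minimal* if there is a nontrivial relation $\langle A,B\mid S,x_C\rangle\in\mathcal J(\mathcal T)$ such that $\langle A,B\mid S\cup U,x_{C\setminus U}\rangle\notin\mathcal J(\mathcal T)$ for every nonempty $U\subseteq C$. The set of minimal contexts is $\mathcal C_{\mathcal T}$. The *context graph* $G_c$ has vertex set $[p]\setminus C$ and an edge $j\to k$ exactly when

$$j\prec k\quad\text{and}\quad\langle j,k\mid P_k\setminus(C\cup j),x_C\rangle\notin\mathcal J(\mathcal T).$$

For $x\in\mathcal R$, the *stage of $k$ at $x$* is the one containing $x_{P_k}$. Let $\mathrm{pa}_x(k)$ be the set that it fixes, and put $\mathrm{fa}_x(k)=\mathrm{pa}_x(k)\cup k$. The *outcome graph* $D_x$ is the DAG on $[p]$ with parent sets $\mathrm{pa}_x(k)$. The ordering and the outcome graphs determine $\mathcal T$. Objects belonging to a second CStree $\mathcal T'$ carry a prime.

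### 3.2. Markov properties of CStrees

Every non-singleton stage is recorded in some minimal context.

**Lemma 3.1.** *If $\mathrm{pa}_x(k)\ne P_k$, then there is $C\subseteq\mathrm{pa}_x(k)$ such that $x_C$ is minimal and all parents of $k$ in $G_{x_C}$ lie in $\mathrm{pa}_x(k)$.*

This yields the representation theorem. Our proofs of these two statements are condensed forms of those in [DS].

**Theorem 3.2** ([DS, Theorem 3.3]). *For a distribution $f$, the following are equivalent:*

1. *$f\in\mathcal M(\mathcal T)$.*
2. *For each $c\in\mathcal C_{\mathcal T}$, $f$ satisfies $\langle A,B\mid S,c\rangle$ whenever $S$ d-separates $A$ and $B$ in $G_c$.*
3. *For each $c=x_C\in\mathcal C_{\mathcal T}$, we have $f(X_{[p]\setminus C}\mid c)=\prod_{k\notin C}f(X_k\mid X_{\mathrm{pa}_{G_c}(k)},c)$.*

The next lemma certifies that certain relations fail.

**Lemma 3.3.** *Let $x\in\mathcal R$ and $k\in[p]$.*

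1. *Some $f\in\mathcal M(\mathcal T)$ violates $\langle i,j\mid x_{Q\setminus\{i,j\}}\rangle$ whenever $k\in Q\subseteq[p]$ and $i,j$ are distinct elements of $\mathrm{fa}_x(k)\cap Q$.*
2. *For any $C\subseteq[p]$, every edge $j\to k$ of $D_x$ with $j,k\notin C$ is an edge of $G_{x_C}$.*

### 3.3. Two counterexamples

All variables in this subsection take values in $\{0,1\}$.

**Example 3.1.** Give $\mathcal T$ the ordering $1234$ and $\mathcal T'$ the ordering $1243$, with stages specified as follows.

| Tree | Outcomes | $\mathrm{pa}_x(2)$ | $\mathrm{pa}_x(3)$ | $\mathrm{pa}_x(4)$ |
|---|---|---|---|---|
| $\mathcal T$ | $x_1=0$ | $\{1\}$ | $\{1\}$ | $\{1,3\}$ |
| $\mathcal T'$ | $x_1=0$ | $\{1\}$ | $\{1,4\}$ | $\{1\}$ |
| both | $x_1=1$ | $\{1\}$ | $\{1,2\}$ | $\{1\}$ |

The trees are statistically equivalent, since each model consists of the distributions with

$$f(x)=\begin{cases}f(x_1)\,f(x_2\mid x_1)\,f(x_3,x_4\mid x_1)&\text{if }x_1=0,\\ f(x_1)\,f(x_2,x_3\mid x_1)\,f(x_4\mid x_1)&\text{if }x_1=1.\end{cases}$$

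No stage of $4$ fixes the variable $2$. Rules (G) and (S) therefore give

$$\langle 2,4\mid\{1,3\}\rangle\in\mathcal J(\mathcal T),\qquad\langle 2,4\mid 1\rangle\in\mathcal J(\mathcal T').$$

So the empty context is minimal for both trees, and $2,4$ are nonadjacent in both $G_\emptyset$ and $G'_\emptyset$. By Lemma 3.3(2), $G_\emptyset$ contains $2\to3\to4$, whereas $G'_\emptyset$ contains the v-structure $2\to3\leftarrow4$. This refutes (∗).

The example also locates the error in [DS, Appendix A.5]. That proof turns a d-connecting path in a context graph into a distribution of the model under which the endpoints are dependent. Here $2\to3\to4$ is d-connecting given $1$, yet the whole model satisfies $\langle2,4\mid1\rangle$. The two edges never occur at the same outcome.

**Example 3.2.** Give $\mathcal T$ the ordering $123456$. Let its first five variables have the stages of the DAG with edges $1\to2\to3\to4$ and $1\to5\leftarrow4$. Let the stages of $6$ be $\{z:z_5=0\}$ and singletons. Obtain $\mathcal T'$, with ordering $432156$, by reversing the chain $1\to2\to3\to4$. The models agree because a reversed Markov chain is a Markov chain. The context $c=(X_5=0)$ is minimal for both, since $\langle6,\{1,2,3,4\}\mid c\rangle$ is a stage relation while $\langle6,\{1,2,3,4\}\mid5\rangle$ does not hold throughout the model.

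The stages of $4$ and $5$ put $\langle2,4\mid\{1,3\}\rangle$ and $\langle2,5\mid\{1,3,4\}\rangle$ in $\mathcal J(\mathcal T)$. Rules (G) and (S) then give $\langle2,4\mid\{1,3\},c\rangle$. So $2$ and $4$ are nonadjacent in $G_c$.

Now let $X_2,X_3,X_4$ be independent and uniform, and let $X_1$ copy $X_2$ with probability $3/4$. Let $X_5=0$ with probability $3/4$ if $X_1=X_4$, and with probability $1/4$ otherwise. Let $X_6$ be uniform and independent of the rest. This distribution lies in the model. Given $X_3$ and $c$, the table of $(X_2,X_4)$ is proportional to $\left(\begin{smallmatrix}5&3\\3&5\end{smallmatrix}\right)$. Hence $\langle2,4\mid3,c\rangle$ fails, and $4\to2$ is an edge of $G'_c$. The skeletons differ.

### 3.4. Statistical equivalence of CStrees

The examples show that a context graph may contain v-structures and edges that occur at no outcome. To correct (∗), it suffices to disregard them.

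**Definition 3.3.** For a context $c=x_C$, the *pruned context graph* $H_c$ is the union, over all $y$ extending $c$, of the subgraphs of $D_y$ induced on $[p]\setminus C$. A v-structure of $H_c$ is *active* if both of its edges lie in a single $D_y$ with $y$ extending $c$.

By Lemma 3.3(2), $H_c$ is a subgraph of $G_c$. We need one more lemma, which exchanges two levels of a tree.

**Lemma 3.4.** *Suppose that $w$ immediately follows $v$ in the ordering of $\mathcal T$, and that $v\to w$ is covered in every outcome graph containing it. Exchange $v$ and $w$ in the ordering, and reverse this edge wherever it occurs. The results are the ordering and outcome graphs of a CStree $\mathcal T^*$ with $\mathcal J(\mathcal T^*)=\mathcal J(\mathcal T)$.*

**Theorem 3.5.** *For CStrees $\mathcal T$ and $\mathcal T'$ on the same variables, the following are equivalent:*

1. *$\mathcal T$ and $\mathcal T'$ are statistically equivalent.*
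2. *$D_x\sim D'_x$ for every $x\in\mathcal R$.*
3. *$\mathcal J(\mathcal T)=\mathcal J(\mathcal T')$.*
4. *$\mathcal C_{\mathcal T}=\mathcal C_{\mathcal T'}$, and for each minimal context $c$ the graphs $H_c$ and $H'_c$ have the same skeleton and the same active v-structures.*

For the CStree of a DAG, every outcome graph is that DAG. The theorem thus contains the Verma–Pearl criterion for positive discrete distributions. It also gives the parts of (∗) that hold without modification.

**Corollary 3.6.** *Statistically equivalent CStrees have the same minimal contexts. If $\mathcal C_{\mathcal T}=\mathcal C_{\mathcal T'}$ and $G_c\sim G'_c$ for every minimal context $c$, then $\mathcal T$ and $\mathcal T'$ are statistically equivalent.*

## 4. Interventional CStrees

Let $\mathcal I=(I_0,\dots,I_K)$ be a sequence of sets of stages of $\mathcal T$, called *targets*, with $I_0=\emptyset$. The interventional model $\mathcal M_{\mathcal I}(\mathcal T)$ of [DS] consists of the tuples $(f^0,\dots,f^K)\in\mathcal M(\mathcal T)^{K+1}$ in which each $f^t$ has the same conditional distribution as $f^0$ at every stage outside $I_t$. When two such models are compared, their experiments are matched by the index $t$.

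Form $D_x^{\mathcal I}$ from $D_x$ by adding vertices $\omega_1,\dots,\omega_K$, with an edge $\omega_t\to k$ whenever the stage of $k$ at $x$ belongs to $I_t$. This is the construction of Yang et al. [2018], carried out at each outcome.

**Theorem 4.1.** *Let $\mathcal I$ and $\mathcal I'$ be target sequences of equal length for $\mathcal T$ and $\mathcal T'$, with $I_0=I'_0=\emptyset$. Then $\mathcal M_{\mathcal I}(\mathcal T)=\mathcal M_{\mathcal I'}(\mathcal T')$ if and only if $D_x^{\mathcal I}\sim (D'_x)^{\mathcal I'}$ for every $x\in\mathcal R$.*

## 5. Discussion

The minimal context graphs determine the model of a CStree, but their skeletons and v-structures can depend on the causal ordering. A v-structure in a context graph therefore does not by itself identify the directions of its edges. An active v-structure of the pruned graph does.

The proof in [DS] that equivalent trees share their minimal contexts assumes that every relation holding throughout $\mathcal M(\mathcal T)$ belongs to $\mathcal J(\mathcal T)$. We neither use nor establish this completeness property, since Lemma 3.4 supplies the required derivations directly.

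## Appendix A. Proofs of the results

### A.1. Proof of Lemma 3.1

Put $B=\mathrm{pa}_x(k)$. Choose $C\subseteq B$ minimal under inclusion such that

$$\langle k,P_k\setminus B\mid B\setminus C,x_C\rangle\in\mathcal J(\mathcal T).$$

Such a set exists because $C=B$ gives a stage relation. By this choice, $x_C$ is a minimal context. For each $j\in P_k\setminus B$, rule (G) gives $\langle k,j\mid P_k\setminus(C\cup j),x_C\rangle$. So $j$ is not a parent of $k$ in $G_{x_C}$. ∎

### A.2. Proof of Theorem 3.2

Theorem 2.1, applied to each $f(\,\cdot\mid c)$, gives (2)⇔(3).

Assume (1), and fix $c=x_C$ and $k\notin C$. By (M), the conditional $f(X_k\mid y_{P_k\setminus C},c)$ is unchanged when we alter any one coordinate $y_j$ with $j\notin\mathrm{pa}_{G_c}(k)$. It therefore depends only on the parents, and the chain rule gives (3).

Assume (3). Suppose that the stage of $k$ at $x$ is not a singleton, and take $c=x_C$ from Lemma 3.1. As $C\subseteq P_k$, summing the factorization over the later variables gives $f(X_k\mid z)=f(X_k\mid z_{\mathrm{pa}_{G_c}(k)},c)$ for all $z$ in this stage. The stage fixes all these parents, so the right side is constant on it. This proves (1). ∎

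### A.3. Proof of Lemma 3.3

(1) Put $B=\mathrm{pa}_x(k)$ and $h(a)=\mathbf 1[a=x_k]-1/|\mathcal R_k|$ for $a\in\mathcal R_k$. Give the stage of $k$ at $x$ the positive distribution $(1+h)/|\mathcal R_k|$, and give every other stage the uniform distribution. The resulting member of $\mathcal M(\mathcal T)$ is

$$f(y)=\frac{1+\mathbf 1[y_B=x_B]\,h(y_k)}{|\mathcal R|}.$$

Its marginal on a set $Q\ni k$ is

$$f(y_Q)=\frac{1+\varepsilon\,\mathbf 1[y_{B\cap Q}=x_{B\cap Q}]\,h(y_k)}{|\mathcal R_Q|},\qquad\varepsilon=\frac1{|\mathcal R_{B\setminus Q}|}.$$

This exceeds $1/|\mathcal R_Q|$ exactly when $y$ agrees with $x$ on $\mathrm{fa}_x(k)\cap Q$. Hence

$$f(X_j\mid x_{Q\setminus j})\text{ is not uniform for any }j\in\mathrm{fa}_x(k)\cap Q.\tag{N}$$

Of the two indices $i,j$, we may assume that $i\ne k$, so that $i\in B\cap Q$. Conditioning on another value of $X_i$ in (N) makes the indicator vanish, and the conditional becomes uniform. Thus $\langle i,j\mid x_{Q\setminus\{i,j\}}\rangle$ fails.

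(2) Put $Q=P_k\cup k\cup C$. If $j\to k$ were missing from $G_{x_C}$, rule (S) would give $\langle j,k\mid x_{Q\setminus\{j,k\}}\rangle\in\mathcal J(\mathcal T)$. This contradicts part (1) and (M). ∎

### A.4. Proof of Lemma 3.4

Put $P=P_v$. Every stage of $w$ has the form $S\times\mathcal R_v$ or $S\times\{a\}$, where $S$ is a cylinder in $\mathcal R_P$. Let $\mathcal W$ and $\mathcal L$ be the families of cylinders $S$ that arise in the first and second form, respectively. Then $\mathcal W$ partitions a set $Z\subseteq\mathcal R_P$, and the members of $\mathcal L$ have union $\mathcal R_P\setminus Z$.

Since $v\to w$ is covered wherever it occurs, each $S\in\mathcal L$ is a stage of $v$. So $\mathcal L$ partitions $\mathcal R_P\setminus Z$, and $S\times\{a\}$ is a stage of $w$ for every $S\in\mathcal L$ and every $a\in\mathcal R_v$. The remaining stages of $v$ form a partition $\mathcal V$ of $Z$.

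Define $\mathcal T^*$ by exchanging the roles of $(v,\mathcal V)$ and $(w,\mathcal W)$. Thus $w$ receives the stages $\mathcal L\cup\mathcal W$. The variable $v$ receives the stages $S\times\{b\}$ for $S\in\mathcal L$ and $b\in\mathcal R_w$, and $S\times\mathcal R_w$ for $S\in\mathcal V$. Every other variable keeps its predecessors and its stages. This CStree has the required outcome graphs.

For a cylinder $S=\{z\in\mathcal R_P:z_C=x_C\}$, write $[A]_S$ for $\langle A,P\setminus C\mid x_C\rangle$. We rewrite the stage relations of $v$ and $w$ in $\mathcal T$ by reversible steps.

- For $S\in\mathcal L$, rule (S) merges the relations of the stages $S\times\{a\}$ into $\langle w,P\setminus C\mid v,x_C\rangle$. Rule (G) merges this with $[v]_S$ into $[\{v,w\}]_S$.
- For $S\in\mathcal W$, rule (G) splits the stage relation $\langle w,(P\setminus C)\cup v\mid x_C\rangle$ into $[w]_S$ and $\langle v,w\mid P\setminus C,x_C\rangle$. Rule (S) splits the latter into the relations $\langle v,w\mid z\rangle$ for $z\in S$.

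We arrive at the list

$$[\{v,w\}]_S\ \ (S\in\mathcal L),\qquad[v]_S\ \ (S\in\mathcal V),\qquad[w]_S\ \ (S\in\mathcal W),\qquad\langle v,w\mid z\rangle\ \ (z\in Z).$$

It is symmetric in $(v,\mathcal V)$ and $(w,\mathcal W)$, so $\mathcal T^*$ gives the same list. Hence $\mathcal J(\mathcal T^*)=\mathcal J(\mathcal T)$. ∎

### A.5. Proof of Theorem 3.5

**(1)⇒(2).** Let $i\prec' j$ be nonadjacent in $D'_x$, and put $Q=P'_j\cup j$. Since $i\notin\mathrm{pa}'_x(j)$, the common model satisfies $\langle i,j\mid x_{Q\setminus\{i,j\}}\rangle$. By Lemma 3.3(1) for $\mathcal T$,

$$\text{no }k\in Q\text{ has }\{i,j\}\subseteq\mathrm{fa}_x(k).$$

Taking $k=i$ and $k=j$ shows that $i,j$ are nonadjacent in $D_x$. By symmetry the skeletons agree. If $i\to k\leftarrow j$ is a v-structure of $D_x$, labeled so that $i\prec'j$, the same statement gives $k\notin Q$. Then $k$ follows both $i$ and $j$ in $\prec'$, so $D'_x$ has this v-structure too. Symmetry gives (2).

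**(2)⇒(3).** We induct on the number of pairs on which $\prec$ and $\prec'$ disagree. If there are none, equal skeletons force $D_x=D'_x$ for all $x$, and so $\mathcal T=\mathcal T'$.

Otherwise, let $v\prec w$ be the first consecutive pair of $\prec$ with $w\prec'v$. Because it is the first, every $u\in P_v$ satisfies $u\prec'v$. Suppose that $D_x$ contains $v\to w$, so that $D'_x$ contains $w\to v$. Let $u\in P_v$.

- If $u$ were adjacent to $w$ but not to $v$, then $u\to w\leftarrow v$ would be a v-structure of $D_x$ but not of $D'_x$.
- If $u$ were adjacent to $v$ but not to $w$, then $u\to v\leftarrow w$ would be a v-structure of $D'_x$ but not of $D_x$.

Hence $v\to w$ is covered. Lemma 3.4 gives $\mathcal T^*$ with $\mathcal J(\mathcal T^*)=\mathcal J(\mathcal T)$ and $D^*_x\sim D_x\sim D'_x$ for all $x$. Its ordering has one disagreement fewer with $\prec'$, so induction applies.

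**(3)⇒(1).** This follows from (M). Conditions (1), (2) and (3) are therefore equivalent.

**(2) and (3)⇒(4).** The minimal contexts are defined from $\mathcal J(\mathcal T)$ alone, so they agree. The skeleton of $H_c$ is determined by the skeletons of the $D_y$. Its active v-structures are those v-structures of the graphs $D_y$, with $y$ extending $c=x_C$, that avoid $C$ and whose endpoints are nonadjacent in $H_c$. By (2), both sets of data agree for the two trees.

**(4)⇒(2).** Let $i\prec j$ be nonadjacent in $D_x$. Lemma 3.1 gives a minimal context $c=x_C$ with $C\subseteq\mathrm{pa}_x(j)$ such that $i,j$ are nonadjacent vertices of $G_c$. They are then nonadjacent in its subgraph $H_c$, hence in $H'_c$, hence in $D'_x$. By symmetry, $D_x$ and $D'_x$ have the same skeleton.

If moreover $i\to k\leftarrow j$ in $D_x$, then $k\notin C$ because $j\prec k$. So this is an active v-structure of $H_c$, and hence of $H'_c$. Thus $k$ follows $i$ and $j$ in $\prec'$, and $D'_x$ has the same v-structure. Symmetry gives (2). ∎

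### A.6. Proof of Corollary 3.6

The first assertion is part of (1)⇒(4). For the second, take $i,j,c$ as in the proof of (4)⇒(2). The vertices $i,j$ are nonadjacent in $G_c$, hence in $G'_c$, hence in $D'_x$ by Lemma 3.3(2). By symmetry the skeletons agree. By the same lemma, a v-structure $i\to k\leftarrow j$ of $D_x$ is one of $G_c$, and therefore of $G'_c$. So $k$ follows $i$ and $j$ in $\prec'$. As before, $D_x\sim D'_x$, and Theorem 3.5 applies. ∎

### A.7. Proof of Theorem 4.1

Suppose that the interventional models agree. Projecting to $f^0$ gives $\mathcal M(\mathcal T)=\mathcal M(\mathcal T')$, so $D_x\sim D'_x$ for all $x$.

Let $\omega_t\to k$ be an edge of $D^{\mathcal I}_x$. Take for $f^t$ the distribution constructed from $x$ and $k$ in A.3, and let every other $f^s$ be uniform. This tuple lies in $\mathcal M_{\mathcal I}(\mathcal T)$, hence in $\mathcal M_{\mathcal I'}(\mathcal T')$. If $j\in\mathrm{fa}_x(k)$ and $k\preceq'j$, then (N) with $Q=P'_j\cup j$ gives $f^t(X_j\mid x_{P'_j})\ne f^0(X_j\mid x_{P'_j})$. Therefore

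$$\omega_t\to j\ \text{ in }(D'_x)^{\mathcal I'}\quad\text{for all }j\in\mathrm{fa}_x(k)\text{ with }k\preceq'j.$$

Taking $j=k$ and using symmetry, we see that each $\omega_t$ has the same children in both graphs. So the skeletons agree, as do the v-structures $\omega_s\to k\leftarrow\omega_t$. If $\omega_t\to k\leftarrow j$ is a v-structure of $D_x^{\mathcal I}$ with $j\in[p]$, then $j$ is a child of $\omega_t$ in neither graph. The displayed statement forces $j\prec'k$, so this v-structure occurs in both. By symmetry, $D_x^{\mathcal I}\sim(D'_x)^{\mathcal I'}$.

For the converse, we use the standard device of treating the intervention nodes as variables. Build a CStree $\widehat{\mathcal T}$ by placing binary variables $W_1,\dots,W_K$, each with a single stage, before the variables of $\mathcal T$. Split each stage $S$ of $\mathcal T$ into pieces according to the values of those $W_t$ for which $S\in I_t$. Identifying $W_t$ with $\omega_t$, the outcome graph of $\widehat{\mathcal T}$ at $(u,x)$ is $D_x^{\mathcal I}$ for every $u\in\{0,1\}^K$. Build $\widehat{\mathcal T}'$ in the same way. The graphical condition and Theorem 3.5 give $\mathcal M(\widehat{\mathcal T})=\mathcal M(\widehat{\mathcal T}')$.

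Let $e_0=0$, and let $e_1,\dots,e_K$ be the unit vectors. If $S\notin I_t$, the value $W=e_t$ selects the same piece of $S$ as $e_0$. If $S\in I_t$, it selects a piece that no other $e_s$ selects. The conditional distributions on different pieces can be chosen freely, so

$$\mathcal M_{\mathcal I}(\mathcal T)=\Big\{\big(g(\,\cdot\mid W=e_t)\big)_{t=0}^K:\ g\in\mathcal M(\widehat{\mathcal T})\Big\}.$$

The same formula holds for $\mathcal T'$. Hence the interventional models agree. ∎

## References

R. R. Bouckaert. Optimizing causal orderings for generating DAGs from data. In *Proceedings of the 8th Conference on Uncertainty in Artificial Intelligence*, 1992. arXiv:1303.5392.

C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*, pages 115–123, 1996.

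D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, pages 87–98, 1995.

[DS] E. Duarte and L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271, version dated January 13, 2022. A later version appeared in *J. R. Stat. Soc. Ser. B*, doi:10.1093/jrsssb/qkaf059.

C. Görgen and J. Q. Smith. Equivalence classes of staged trees. *Bernoulli*, 24, 2018. arXiv:1512.00209.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, pages 411–418, 1995.

J. Pensar, H. Nyman, T. Koski, and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. *Data Mining and Knowledge Discovery*, 29:503–533, 2015. arXiv:1310.1187.

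J. Q. Smith and P. E. Anderson. Conditional independence and chain event graphs. *Artificial Intelligence*, 172:42–68, 2008.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*, pages 255–270, 1990.

K. D. Yang, A. Katcoff, and C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. In *Proceedings of the 35th International Conference on Machine Learning*, pages 5541–5550, 2018.
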